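\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbf}{\boldsymbol{f}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pf}{\noindent\textsl{Proof}:\ }
\newcommand{\epf}{\quad$\blacksquare$}

\begin{document}

\title{\bf Bounded Normalizing Constants and Likelihood Ratio Inequalities for the Maximum Smoothed Likelihood in Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smoothed likelihood of a mixture with known mixing proportions integrates to at most one over the sample space. We ask what it integrates to after it has been maximized over all component densities. For a regular parametric likelihood this integral grows like a power of the sample size. We show that for the smoothed likelihood it stays bounded: on a region of volume $V$ in $\RR^d$, even its sum over all sample sizes is at most $\exp(c_KV\sum_jh_j^{-d})$. Here the $h_j$ are the bandwidths, and $c_K$ is an explicit constant of the kernel that is optimal within a factor of two. We also bound the exponential moment of the smoothed likelihood ratio by a Fredholm determinant, for every sample size and without assuming the model. With one component, this bounds the moment generating function of the Kullback--Leibler divergence of a kernel estimate from its mean by the square of its large-sample limit, and it contains the multinomial inequalities of Agrawal and of Guo and Richardson. Finally, we derive sequentially valid goodness-of-fit tests and a bandwidth selector that satisfies an oracle inequality without logarithmic factors.
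\end{abstract}

\noindent{\bf Running title:} Normalizing the Maximum Smoothed Likelihood.

\section{Introduction}

Suppose that $X_1,\ldots,X_n\in\RR^d$ are independent given probability vectors $\balpha_i=(\alpha_{i,1},\ldots,\alpha_{i,M})^\tau$, and that
\begin{equation}
X_i|\balpha_i\sim\sum_{j=1}^M\alpha_{i,j}f_j(x).\label{model}
\end{equation}
The $\balpha_i$ are observed, while the probability density functions (pdfs) $\bbf=(f_1,\ldots,f_M)$ are unknown. Such data arise when a genotype or a disease status is available only as a probability. Ma et al.\ (2011) estimated $\bbf$ by kernel least squares. Yu et al.\ (2014) obtained nonnegative estimates by maximizing
\begin{equation}
l_n(\bbf)=\sum_{i=1}^n\log\sum_{j=1}^M\alpha_{i,j}\cn_{h_j}f_j(X_i),\qquad
\cn_hf(x)=\exp\int K_h(u-x)\log f(u)\,du,\label{ln}
\end{equation}
where $K_h=h^{-d}K(\cdot/h)$ for a kernel $K$. The operator $\cn_h$ comes from Eggermont and LaRiccia (1995), and Levine et al.\ (2011) applied it to mixtures of product densities.

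The existing theory for these mixtures controls $l_n$ by empirical process methods. For compactly supported pdfs bounded away from zero, Yu et al.\ (2014) proved the rate $h^{1/2}+n^{-1/2+\vartheta}h^{-1/2}$ for every $\vartheta>0$. For product mixtures with smooth log-densities, Du Roy de Chaumaray et al.\ (2025) bounded the uniform fluctuation of the smoothed log-likelihood ratio by $O_p\{(n/h)^{1/2}\}$. Neither result gives a critical value or a penalty that can be computed.

Yu et al.\ (2014, Section 4 and Lemma 3) noted that $\cn_hf$ satisfies only $\int\cn_hf\le1$, and listed this among the obstacles to their analysis. It suggests a question that, to our knowledge, has not been asked. Smoothing removes mass from the likelihood, and maximizing over $\bbf$ adds mass. \emph{What is the total mass of $\exp\{\sup_{\bbf}l_n(\bbf)\}$ as a function of the sample?} For an ordinary likelihood this mass is the normalizing constant of Shtarkov (1987), which measures how much the maximum can overfit. It is of order $n^{k/2}$ in a regular compact $k$-parameter model (Rissanen 1996), and it is infinite for the class of all pdfs.

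We show that the two effects balance. Although $\bbf$ is unrestricted, the mass is bounded in $n$, and we determine the logarithm of its largest value within a factor of two as the bandwidths decrease.

Our second contribution is a finite-sample inequality of Wilks type, in which the maximum is compared with the value of $l_n$ at its population maximizer. The closest earlier results concern finite alphabets. Agrawal (2020) bounded the moment generating function of the multinomial log-likelihood ratio by $(1-t)^{-(k-1)}$, and Guo and Richardson (2021) refined this to a polynomial. For kernel-smoothed empirical measures, Goldfeld et al.\ (2020) bounded the mean of the divergence, Sreekumar et al.\ (2024) found limit laws, and Sreekumar and Kato (2025) obtained deviation inequalities from covering numbers. We extend both multinomial inequalities to arbitrary distributions and kernels, with the alphabet size replaced by a spectrum, and then pass to mixtures.

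Several of our tools are borrowed. Rank-one lower bounds for permanents were used by Anari et al.\ (2017), and the cycle expansion in Lemma \ref{lem-perm} is that of the permanental process (McCullagh and M{\o}ller 2006). Products of the form $\prod_k(1-\lambda_k)^{-1}$ appear in the bounds of Han and Niles-Weed (2024) for permutation mixtures. The passage from code lengths to risk goes back to Barron and Cover (1991); see Zhang (2006) and Gr\"unwald and Mehta (2019) for the change-of-measure form that we use.

Section \ref{sec-norm} bounds the normalizing constant. Section \ref{sec-lr} treats the likelihood ratio, and Section \ref{sec-band} treats estimation and the choice of bandwidths. The proofs are in the Appendices.

\section{The Normalizing Constant}\label{sec-norm}

Throughout, $K$ is a bounded symmetric pdf on $\RR^d$ with finite second moments and characteristic function $\phi_K$. Let $\mathcal C$ be the set of all $M$-tuples of pdfs on $\RR^d$, and put
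\[
\widehat l_n=\sup_{\bbf\in\mathcal C}l_n(\bbf),\qquad \widetilde l_n(\bbf)=\sum_{i=1}^n\log\sum_{j=1}^M\alpha_{i,j}f_j(X_i).
\]
Except in Section \ref{sec-lr}, we condition on the $\balpha_i$. All upper bounds are proved through measurable majorants, so integrals of suprema may be read as outer integrals.

Fix a weight $\omega:\RR^d\to[0,1]$ with $0<V=\int\omega<\infty$. The main example is the indicator of a set that contains the data; other weights allow unbounded supports. Regarding $\widehat l_n$ as a function of the sample, define $Z_0=1$ and
\[
Z_n=\int\exp\{\widehat l_n(x_1,\ldots,x_n)\}\prod_{i=1}^n\omega(x_i)\,dx_1\cdots dx_n.
\]
Our bound is expressed through
\[
c_K=\sum_{\ell\ge1}\frac{K^{*2\ell}(0)}{\ell}=\frac1{(2\pi)^d}\int\log\frac1{1-\phi_K^2(\xi)}\,d\xi,\qquad
\Gamma=\Gamma(\bh)=c_KV\sum_{j=1}^Mh_j^{-d},
\]
where $K^{*m}$ is the $m$-fold convolution. The constant $c_K$ is finite, because $\phi_K\in L_2$ and $1-\phi_K^2(\xi)\ge c\min(1,|\xi|^2)$ for some $c>0$. For the standard normal kernel, $c_K=(4\pi)^{-d/2}\zeta(1+d/2)$, which is about $0.737$ when $d=1$.

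\begin{theorem}\label{thm-norm}
For all bandwidths and every sequence $\balpha_1,\balpha_2,\ldots$, we have
\[
\sum_{n=0}^\infty Z_n\le e^{\Gamma}.
\]
\end{theorem}

Under Model (\ref{model}) with true value $\bbf_0$, the variable $\exp\{\widehat l_n-\widetilde l_n(\bbf_0)\}\prod_i\omega(X_i)$ has mean at most $Z_n$. Markov's inequality and a sum over $n$ give the following corollary.

\begin{corollary}\label{cor-test}
Assume Model (\ref{model}) with any $\bbf_0\in\mathcal C$. For every $x>0$,
\[
P\Big\{\widehat l_n+\sum_{i=1}^n\log\omega(X_i)-\widetilde l_n(\bbf_0)\ge\Gamma+x\ \mbox{ for some }n\ge1\Big\}\le e^{-x}.
\]
\end{corollary}

For example, take pdfs supported on $[0,1]$, the normal kernel and a common bandwidth $h$. With probability at least $0.95$, the maximized smoothed log-likelihood never exceeds the true log-likelihood by more than $0.74M/h+3$, at any sample size. Replacing $\widetilde l_n(\bbf_0)$ by its supremum over a null family gives a goodness-of-fit test of level $e^{-x}$ that may be monitored continuously. As in Wasserman et al.\ (2020), the null family needs no regularity. Here, however, the alternative is fitted and evaluated on the same data.

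We next show that $\Gamma$ has the right size.

\begin{theorem}\label{thm-lower}
Assume that $K$ has compact support and $\omega$ is the indicator of a cube. Let $Z^*$ be the supremum of $Z_n$ over $n$ and $\balpha_1,\ldots,\balpha_n$. As $\max_jh_j\to0$,
\[
\{1/2-o(1)\}\,\Gamma\le\log Z^*\le\Gamma.
\]
If the bandwidths are equal, then $\log\sup_nZ_n\ge\{1/2-o(1)\}\Gamma/M$ for every sequence $\balpha_1,\balpha_2,\ldots$.
\end{theorem}

We have not determined the exact constant between $1/2$ and $1$.

\begin{remark}\label{rem-product}
Theorem \ref{thm-norm} extends to the model of Levine et al.\ (2011), in which a common vector of proportions is also maximized out and each component is a product of univariate pdfs. For a product weight whose $c$th factor has integral $V_c$, the bound holds with $\Gamma=c_K\sum_{j,c}V_c/h_{j,c}$. The unknown proportions add nothing to the bound.
\end{remark}

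\section{Finite-Sample Properties of the Likelihood Ratio}\label{sec-lr}

The comparison in Corollary \ref{cor-test} includes the smoothing bias. We now remove the bias by centering $l_n$ at its population maximizer.

We start with $M=1$. Let $X_1,\ldots,X_n$ be i.i.d.\ from an arbitrary distribution $Q$, and let $g=K_h*Q$. The maximizer of $l_n$ is the kernel estimate $\widehat g=n^{-1}\sum_iK_h(\cdot-X_i)$, and
\[
\Lambda_n=l_n(\widehat g)-l_n(g)=n\KL(\widehat g,g),\qquad\mbox{where }\KL(f,g)=\int f\log(f/g).
\]
Define
\[
a(x,y)=\int_{g>0}\frac{K_h(u-x)K_h(u-y)}{g(u)}\,du,\qquad D=\int a(x,x)\,dQ(x)-1.
\]
When $D<\infty$, the kernel $a$ defines a positive semidefinite Markov operator of trace class on $L_2(Q)$. Let $1\ge\lambda_1\ge\lambda_2\ge\cdots\ge0$ be its eigenvalues on the functions of mean zero. They are the squared canonical correlations between $X\sim Q$ and $X+h\varepsilon$, where $\varepsilon\sim K$ is independent of $X$, and their sum is $D$. Write
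\[
B(t)=\prod_{k\ge1}\frac1{1-t\lambda_k}=\sum_{r\ge0}b_rt^r,\qquad0\le t\le1.
\]
This is finite for $t<1$, and also for $t=1$ if $\lambda_1<1$.

\begin{theorem}\label{thm-kde}
\begin{itemize}
\item[(i)] If $D<\infty$, then for every $n\ge1$ and $0\le t\le1$,
\begin{equation}
Ee^{t\Lambda_n}\le\sum_{r=0}^n\frac{n!}{n^r(n-r)!}\,b_rt^r\le B(t).\label{mgf}
\end{equation}
\item[(ii)] If $D<\infty$, then $Ee^{t\Lambda_n}\to B(t)^{1/2}$ for $0\le t<1$, and $\liminf_nEe^{\Lambda_n}\ge B(1)^{1/2}$.
\item[(iii)] If $D=\infty$, then $\Lambda_n\to\infty$ in probability.
\end{itemize}
In particular, $\sup_nEe^{\Lambda_n}<\infty$ if and only if $D<\infty$ and $\lambda_1<1$.
\end{theorem}

Suppose that $Q$ has $k$ support points whose kernels do not overlap. Then $\Lambda_n$ is the multinomial log-likelihood ratio and $B(t)=(1-t)^{-(k-1)}$. The two bounds in (\ref{mgf}) become exactly those of Guo and Richardson (2021, Theorem 1) and Agrawal (2020), and the first is an equality at $t=1$. When the kernels overlap, the bound can remain finite at $t=1$. For instance, if $Q=N(0,\sigma^2)$ and $K$ is standard normal, Mehler's formula gives $\lambda_k=\{\sigma^2/(\sigma^2+h^2)\}^k$, so that $\log B(1)\le\pi^2\sigma^2/(6h^2)$.

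Since $\log B(t)\le tD+t^2D/\{2(1-t)\}$, the sub-gamma tail bound (Boucheron et al.\ 2013, Section 2.4) yields
\[
P\{\Lambda_n>D+(2Dx)^{1/2}+x\}\le e^{-x},\qquad x>0.
\]
This strengthens the bound $E\Lambda_n\le D$ of Goldfeld et al.\ (2020) to exponential concentration with no further assumption. By part (iii), the assumption $D<\infty$ is necessary.

We return to general $M$. Let $(X_i,\balpha_i)$ be i.i.d.\ copies of $(X,\balpha)$ with an \emph{arbitrary} joint law such that each $E\alpha_j>0$; Model (\ref{model}) may fail. Call $\bbf^*\in\mathcal C$ a population fixed point if, for every $j$, we have $\cn_{h_j}f_j^*(X)>0$ almost surely on $\{\alpha_j>0\}$ and $f_j^*=K_{h_j}*Q_j$, where
\begin{equation}
Q_j(A)=\frac{E\{w_j^*I(X\in A)\}}{Ew_j^*},\qquad
w_j^*=\frac{\alpha_j\cn_{h_j}f_j^*(X)}{\sum_k\alpha_k\cn_{h_k}f_k^*(X)}.\label{fixed}
\end{equation}
This is the population form of the majorization-minimization update of Yu et al.\ (2014). Jensen's inequality gives $E\exp\{l_1(\bbf)-l_1(\bbf^*)\}\le1$ for all $\bbf$, so $\bbf^*$ is a population maximizer. Let $D_j$ and $B_j$ be the quantities $D$ and $B$ for $(Q_j,h_j)$.

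\begin{theorem}\label{thm-wilks}
Let $\bbf^*$ be a population fixed point with $D_j<\infty$ for all $j$. For every $n\ge1$,
\[
E\exp\{\widehat l_n-l_n(\bbf^*)\}\le\inf_{0<s\le1}s^{-n}\prod_{j=1}^MB_j(s)\le\prod_{j=1}^MB_j(1).
\]
\end{theorem}

No identifiability condition is needed. If the labels are observed, that is, if $\balpha$ is always a unit vector, Theorem \ref{thm-kde}(ii) shows that the last bound cannot be lowered below its square root. When the labels are very uncertain, the bound may be more conservative.

The spectra need not be known in order to use the theorem. For any positive $\bar D\ge\sum_jD_j$, we have $\prod_jB_j(s)\le(1-s)^{-\bar D}$. Taking $s=n/(n+\bar D)$, we see that
\[
\big\{\bbf:\widehat l_n-l_n(\bbf)\le\bar D+\bar D\log(1+n/\bar D)+x\big\}
\]
covers $\bbf^*$ with probability at least $1-e^{-x}$. If $X$ lies in a known bounded set $S$ and $K$ has compact support, then $1+D_j$ is at most $\|K\|_\infty h_j^{-d}$ times the volume of $S+h_j\,\mathrm{supp}K$.

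\begin{remark}\label{rem-gauss}
If $K$ is normal and $X$ is bounded, then a population fixed point exists and $\prod_jB_j(1)<\infty$.
\end{remark}

\section{Risk Bounds and Bandwidth Selection}\label{sec-band}

In this section, Model (\ref{model}) holds with true value $\bbf_0$. Let $\|\cdot\|$ be the $L_2(\RR^d)$ norm and $n_j=\sum_i\alpha_{i,j}$. We use the average squared Hellinger distance
\[
H_n^2(\bbf,\bbf_0)=\frac1n\sum_{i=1}^n\big\|(\balpha_i^\tau\bbf)^{1/2}-(\balpha_i^\tau\bbf_0)^{1/2}\big\|^2.
\]
If $\Sigma_n=n^{-1}\sum_i\balpha_i\balpha_i^\tau$ is invertible, then $\bbf-\bbf_0=n^{-1}\sum_i\Sigma_n^{-1}\balpha_i\balpha_i^\tau(\bbf-\bbf_0)$, and the Cauchy--Schwarz inequality gives
\begin{equation}
\int|f_j-f_{0,j}|\le2\{(\Sigma_n^{-1})_{jj}\}^{1/2}H_n(\bbf,\bbf_0).\label{l1}
\end{equation}

The next theorem shows that a slight increase of $\Gamma$ also pays for the distance from the truth. Put
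\[
R_n(\bbf)=l_n(\bbf)+\sum_{i=1}^n\log\omega(X_i)-\widetilde l_n(\bbf_0),\qquad
C_K=2+\sup_\xi\frac{1-\phi_K(\xi)}{1+\phi_K(\xi)}<\infty.
\]

\begin{theorem}\label{thm-offset}
For every $\bbf_0\in\mathcal C$ and $0<\epsilon\le1/4$,
\[
E\sup_{\bbf\in\mathcal C}\exp\Big\{(1-2\epsilon)R_n(\bbf)+\frac{\epsilon n}{C_K}H_n^2(\bbf,\bbf_0)\Big\}\le\exp\Big(\frac{\Gamma}{1-3\epsilon}\Big).
\]
\end{theorem}

This suggests using $\Gamma$ as a penalty. For each bandwidth vector $\bh$, let $\widehat\bbf_{\bh}$ be an estimator with $l_n(\widehat\bbf_{\bh})\ge\widehat l_n-1$, both sides being computed with $\bh$. Let $\mathcal H$ be either a single bandwidth vector, or a finite set of vectors for which every $c_KVh_j^{-d}$ is an integer. Fix $\kappa>1$ and select
\[
\widehat\bh=\mathop{\rm argmax}_{\bh\in\mathcal H}\big\{l_n(\widehat\bbf_{\bh})-\kappa\Gamma(\bh)\big\}.
\]
The bias of smoothing a pdf $f$ is measured by
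\[
J_h(f)=\iint K_h(u-x)f(x)\log\frac{f(x)}{K_h*f(u)}\,dx\,du\in[0,\infty].
\]
When the entropies are finite, $J_h(f)$ is the entropy of $K_h*f$ minus that of $f$.

\begin{theorem}\label{thm-oracle}
There is a constant $C$, depending only on $K$ and $\kappa$, such that for every $n$, all mixing proportions and every $\bbf_0\in\mathcal C$,
\[
EH_n^2(\widehat\bbf_{\widehat\bh},\bbf_0)\le\frac Cn\min_{\bh\in\mathcal H}\Big[\sum_{j=1}^Mn_j\Big\{J_{h_j}(f_{0,j})+\int f_{0,j}\log\frac1\omega\Big\}+\Gamma(\bh)+1\Big].
\]
\end{theorem}

\begin{corollary}\label{cor-rate}
Assume that $K$ has compact support and that $\omega$ is the indicator of a set supporting all the $f_{0,j}$. Suppose that $\|f_{0,j}^{1/2}(\cdot+u)-f_{0,j}^{1/2}\|\le A|u|^{\beta_j}$ for all $u$, where $0<\beta_j\le1$. Let $\mathcal H$ consist of all $\bh$ with $c_KVh_j^{-d}\in\{1,\ldots,n\}$. Then
\[
EH_n^2(\widehat\bbf_{\widehat\bh},\bbf_0)\le\frac{C'}n\sum_{j=1}^M(1+n_j)^{d/(2\beta_j+d)},
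\]
where $C'$ depends only on $K,\kappa,V,A$ and the $\beta_j$.
\end{corollary}

Thus a component with $n_j\ge1$ contributes $(n_j/n)\,n_j^{-2\beta_j/(2\beta_j+d)}$. This is its share of the sample times the usual nonparametric rate for $n_j$ labelled observations; see Birg\'e et al.\ (2015) for kernel estimates with $M=d=1$. The selector does not use $A$ or the $\beta_j$, and the pdfs need not be bounded above or below.

Condition 3 of Yu et al.\ (2014) implies the smoothness assumption with $\beta_j=1/2$. Under their Conditions 1--4, Theorem \ref{thm-oracle} with a single $\bh$, Lemma \ref{lem-bias} in Appendix C and (\ref{l1}) therefore remove the factor $n^\vartheta$ from their Theorem 6. We do not claim that the resulting $L_1$ rate is optimal, and our bounds do not exploit smoothness beyond $\beta_j=1$.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: Proof of Theorems \ref{thm-norm}--\ref{thm-lower}}

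\subsection*{Preliminary lemmas}

For a single bandwidth $h$, let $s_0(h)=1$ and
\[
s_m(h)=\int\sup_f\prod_{i=1}^m\omega(x_i)\cn_hf(x_i)\,dx_1\cdots dx_m.
\]
Put $v_x=\omega(x)^{1/2}K_h(\cdot-x)$ and $T\psi(x)=\langle v_x,\psi\rangle$. Since $\int\|v_x\|^2dx=V\|K_h\|^2$, the operator $T$ is Hilbert--Schmidt on $L_2(\RR^d)$. Let $\mu_k$ be the eigenvalues of $T^*T$. Jensen's inequality applied to $f^{1/2}$ gives
\begin{equation}
\omega(x)\cn_hf(x)\le\{Tf^{1/2}(x)\}^2.\label{jensen}
\end{equation}

\begin{lemma}\label{lem-perm}
All $\mu_k$ are less than one, and $\sum_{m\ge0}s_m(h)\le\prod_k(1-\mu_k)^{-1}\le\exp(c_KVh^{-d})$.
\end{lemma}

\pf With $x_{\ell+1}=x_1$, we have
\[
t_\ell:=\sum_k\mu_k^\ell=\int\prod_{i=1}^\ell\langle v_{x_i},v_{x_{i+1}}\rangle\,dx
=\int\prod_{i=1}^\ell\omega(x_i)K_h^{*2}(x_i-x_{i+1})\,dx.
\]
Bounding every weight except $\omega(x_1)$ by one gives $t_\ell\le Vh^{-d}K^{*2\ell}(0)$. Hence $\sum_\ell t_\ell/\ell\le c_KVh^{-d}$. This proves that $\mu_k<1$, and also the second inequality.

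Let $\psi=f^{1/2}$, a unit vector, and let $v=(m!)^{-1}\sum_\sigma v_{x_{\sigma(1)}}\otimes\cdots\otimes v_{x_{\sigma(m)}}$, where $\sigma$ runs over the permutations of $\{1,\ldots,m\}$. By (\ref{jensen}) and the Cauchy--Schwarz inequality,
\[
\prod_{i=1}^m\omega(x_i)\cn_hf(x_i)\le\langle v,\psi^{\otimes m}\rangle^2\le\langle v,v\rangle=\frac1{m!}\sum_\sigma\prod_{i=1}^m\langle v_{x_i},v_{x_{\sigma(i)}}\rangle.
\]
The right-hand side does not involve $f$. On integration, each cycle of $\sigma$ of length $\ell$ contributes a factor $t_\ell$. For nonnegative $t_\ell$, the exponential formula states that
\begin{equation}
\sum_{m\ge0}\frac{z^m}{m!}\sum_\sigma\prod_{\text{cycles }c\text{ of }\sigma}t_{|c|}=\exp\Big(\sum_{\ell\ge1}\frac{t_\ell z^\ell}{\ell}\Big).\label{expformula}
\end{equation}
Taking $z=1$ proves the first inequality. \epf

\medskip
Write $\varphi(y)=y\log y-y+1$, so that $0\le\varphi(y)\le(y-1)^2$ for $y\ge0$.

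\begin{lemma}\label{lem-quad}
Let $\nu$ be a finite Borel measure on $\RR^d$. If $G_m\ge-\sqrt m$ and $G_m\to G$ in distribution in $L_2(\nu)$, then $m\int\varphi(1+G_m/\sqrt m)\,d\nu\to\frac12\int G^2d\nu$ in distribution.
\end{lemma}

\pf By the Skorokhod representation, it suffices to treat a deterministic convergent sequence. Every subsequence has a further subsequence that converges almost everywhere, and along it the integrand tends to $G^2/2$. The integrand is dominated by $G_m^2$, which converges in $L_1(\nu)$. Hence the integrals converge. \epf

\subsection*{Proof of Theorem \ref{thm-norm}}

Let $Y_1,Y_2,\ldots$ be independent labels with $P(Y_i=j)=\alpha_{i,j}$, and let $N_j(n)=\#\{i\le n:Y_i=j\}$. Then $e^{l_n(\bbf)}=E_Y\prod_i\cn_{h_{Y_i}}f_{Y_i}(x_i)$. Moving the supremum inside $E_Y$ and integrating, we get
\[
Z_n\le E_Y\prod_{j=1}^Ms_{N_j(n)}(h_j).
\]
For each sequence of labels, the vectors $(N_1(n),\ldots,N_M(n))$, $n\ge0$, are distinct. Therefore $\sum_nZ_n\le\prod_j\sum_ms_m(h_j)$, and Lemma \ref{lem-perm} finishes the proof. \epf

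\medskip
For Remark \ref{rem-product}, expand the likelihood over label vectors and maximize each term separately. For counts $(m_1,\ldots,m_M)$, the number of label vectors times $\sup_\pi\prod_j\pi_j^{m_j}$ is a multinomial probability, so it is at most one. The operator $\cn$ factorizes over the coordinates. Thus $\sum_nZ_n\le\prod_j\sum_m\prod_cs_m(h_{j,c})\le\prod_{j,c}\sum_ms_m(h_{j,c})$, and Lemma \ref{lem-perm} applies to each factor.

\subsection*{Proof of Theorem \ref{thm-lower}}

Taking the $\balpha_i$ to be unit vectors gives $Z^*\ge\prod_j\sup_ms_m(h_j)$. With equal bandwidths, taking $f_1=\cdots=f_M$ gives $Z_n\ge s_n(h)$ for any $\balpha_i$. The quantity $s_m$ is unchanged when $h$ and the cube are rescaled together. We may therefore set $h=1$, let the cube $S$ have side $R$, and prove that
\begin{equation}
\liminf_{R\to\infty}R^{-d}\log\sup_ms_m\ge c_K/2.\label{target}
\end{equation}

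In {\it Step 1}, we reduce the problem to a cube of fixed size. Let $K$ be supported on $[-L,L]^d$, and fix $r>0$ and a positive integer $\tau$. Since $s_m$ increases with $S$, we may assume that $S$ is tiled by $k=\{R/(r+2L)\}^d$ cells of side $r+2L$. Call the concentric cube of side $r$ in a cell its core. Let $S^+$ be the cube of side $R+2L$ concentric with $S$.

Let $x_1,\ldots,x_N$ be a Poisson process of intensity $\tau$ on $S$, and put $F=\sum_iK(\cdot-x_i)$. The pdf $f=F/N$ satisfies $\prod_i\cn_1f(x_i)=N^{-N}\exp\int F\log F$. Moreover,
\[
U:=\int_{S^+}\tau\varphi(F/\tau)=\int F\log F-N\log\tau-N+\tau|S^+|.
\]
It follows that, for every $m\ge0$,
\begin{equation}
E\{e^UI(N=m)\}\le e^{\tau(|S^+|-|S|)}\frac{m^me^{-m}}{m!}s_m\le e^{\tau(|S^+|-|S|)}s_m.\label{poisson}
\end{equation}
For one cell, with core $\Omega$ and $N'$ points, define
\[
u(\tau,r)=E\Big[\exp\Big\{\int_\Omega\tau\varphi(F/\tau)\Big\}I\{N'\le2\tau(r+2L)^d\}\Big].
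\]
On a core, $F$ depends only on the points in that cell. By independence of the cells, $\varphi\ge0$ and (\ref{poisson}),
\[
u(\tau,r)^k\le E\{e^UI(N\le2\tau R^d)\}\le(2\tau R^d+1)e^{\tau(|S^+|-|S|)}\sup_ms_m.
\]
As $|S^+|-|S|=O(R^{d-1})$, the left-hand side of (\ref{target}) is at least $(r+2L)^{-d}\log u(\tau,r)$.

In {\it Step 2}, we let $\tau$ and then $r$ tend to infinity. By the central limit theorem in $L_2(\Omega)$, $(F-\tau)/\sqrt\tau$ converges to a centered Gaussian element $G$ whose covariance operator $C_r$ has kernel $K^{*2}(x-y)$. The indicator in $u(\tau,r)$ tends to one in probability. Lemma \ref{lem-quad} and Fatou's lemma give
\[
\liminf_{\tau\to\infty}\log u(\tau,r)\ge\log E\exp\Big(\frac12\int_\Omega G^2\Big)=\frac12\sum_{\ell\ge1}\frac{\mathrm{tr}\,C_r^\ell}{\ell}.
\]
With $y_1=y_{\ell+1}=0$, dominated convergence shows that, as $r\to\infty$,
\[
\frac{\mathrm{tr}\,C_r^\ell}{r^d}=\int\frac{|\bigcap_{i\le\ell}(\Omega-y_i)|}{|\Omega|}\prod_{i=1}^\ell K^{*2}(y_i-y_{i+1})\,dy_2\cdots dy_\ell\to K^{*2\ell}(0).
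\]
Fatou's lemma for the sum over $\ell$ now gives (\ref{target}). \epf

\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section*{Appendix B: Proof of Theorems \ref{thm-kde}--\ref{thm-wilks}}

\subsection*{Proof of Theorem \ref{thm-kde}}

Put $k_x(u)=K_h(u-x)/g(u)$ on $\{g>0\}$. We have $\int k_x(u)\,dQ(x)=1$, and $\int k_xg=1$ for $Q$-almost every $x$. The kernel $a(x,y)$ is the inner product of $k_x$ and $k_y$ in $L_2(g)$. Hence $\int a(x,y)\,dQ(x)=1$ for $Q$-almost every $y$. The operator with kernel $a$ is $\mathcal T\mathcal T^*$, where $\mathcal T\psi(x)=\int k_x\psi g$ is a conditional expectation from $L_2(g)$ to $L_2(Q)$ with squared Hilbert--Schmidt norm $1+D$. This justifies the spectral facts stated in Section \ref{sec-lr}.

We first prove (i). By Jensen's inequality,
\[
\Lambda_n=\sum_{i=1}^n\int K_h(u-X_i)\log\frac{\widehat g(u)}{g(u)}\,du\le\sum_{i=1}^n\log\Big\{\frac1n\sum_{l=1}^na(X_i,X_l)\Big\}.
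\]
As in Agrawal (2020), we next use $y^t\le1-t+ty$. With $a_t=1-t+ta$, expanding the product gives
\begin{equation}
Ee^{t\Lambda_n}\le\frac1{n^n}\sum_{\sigma}E\prod_{i=1}^na_t(X_i,X_{\sigma(i)}),\label{maps}
\end{equation}
where $\sigma$ now runs over \emph{all} maps of $\{1,\ldots,n\}$ into itself.

Fix $\sigma$. If $i$ is outside the range of $\sigma$, then $X_i$ occurs in one factor only, and that factor integrates to one. Delete $i$ and repeat. At the end only the cycles of $\sigma$ remain, and a cycle of length $\ell$ contributes
\[
p_\ell=\int\prod_{i=1}^\ell a_t(x_i,x_{i+1})\,dQ(x_1)\cdots dQ(x_\ell)=1+\sum_k(t\lambda_k)^\ell,\qquad x_{\ell+1}=x_1.
\]
Thus the right-hand side of (\ref{maps}) is the mean of $\prod_cp_{|c|}$ over the cycles $c$ of a uniformly random map.

Let $\nu$ be the number of cyclic points of that map. Given the set of these points, the map permutes them uniformly. Since $\exp(\sum_\ell p_\ell z^\ell/\ell)=B(tz)/(1-z)$, formula (\ref{expformula}) shows that the conditional mean of $\prod_cp_{|c|}$ is $\sum_{r\le\nu}b_rt^r$. By Cayley's formula, there are $rn^{n-r-1}$ forests on $n$ vertices with $r$ specified roots. Therefore
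\[
P(\nu=r)=\frac{n!}{(n-r)!}\,\frac{r}{n^{r+1}},\qquad P(\nu\ge r)=\frac{n!}{n^r(n-r)!},
\]
where the second formula follows from the first by telescoping. The right-hand side of (\ref{maps}) equals $\sum_rP(\nu\ge r)b_rt^r$, which proves (i).

For (ii), let $G_n=n^{-1/2}\sum_i(k_{X_i}-1)$, so that $\Lambda_n=n\int\varphi(1+G_n/\sqrt n)g$. The summands are centered, and their mean squared norm in $L_2(g)$ is $D$. Their covariance operator $\mathcal T^*\mathcal T-1\otimes1$ has the nonzero $\lambda_k$ as its nonzero eigenvalues. The central limit theorem and Lemma \ref{lem-quad} give $\Lambda_n\to\frac12\sum_k\lambda_k\xi_k^2$ in distribution, with independent standard normal $\xi_k$. The limit has moment generating function $B(t)^{1/2}$. For $t<1$, part (i) at some $t'\in(t,1)$ gives uniform integrability. For $t=1$, we use Fatou's lemma.

For (iii), take increasing finite partitions of $\RR^d$ that generate the Borel sets. Grouping $\widehat g$ and $g$ over a partition can only decrease $\Lambda_n$, and it replaces $k_x$ by its conditional expectation under $g$. As in (ii), the grouped statistic converges in distribution to $\frac12\sum_k\lambda_k'\xi_k^2$ with $0\le\lambda_k'\le1$. This variable has mean $D'/2$ and variance at most $D'/2$, where $D'=\sum_k\lambda_k'$ is the grouped version of $D$. By martingale convergence and Fatou's lemma, $D'\to\infty$ along the partitions. Chebyshev's inequality gives (iii). \epf

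\subsection*{Proof of Theorem \ref{thm-wilks}}

Given the data, draw independent labels $Y_i$ with $P(Y_i=j)=w_j^*(X_i,\balpha_i)$. For every $\bbf$,
\[
\exp\{l_n(\bbf)-l_n(\bbf^*)\}=E\Big\{\prod_{j=1}^M\prod_{i:Y_i=j}\frac{\cn_{h_j}f_j(X_i)}{\cn_{h_j}f_j^*(X_i)}\ \Big|\ \mbox{data}\Big\}.
\]
Let $\widehat g_j$ be the kernel estimate from the $N_j$ observations with label $j$. It maximizes the $j$th inner product, and the maximum is $\exp\{N_j\KL(\widehat g_j,f_j^*)\}$, read as one if $N_j=0$. Consequently,
\[
E\exp\{\widehat l_n-l_n(\bbf^*)\}\le E\prod_{j=1}^M\exp\{N_j\KL(\widehat g_j,f_j^*)\}.
\]
Now condition on the labels instead. By (\ref{fixed}), the $X_i$ are independent with laws $Q_{Y_i}$, and $f_j^*=K_{h_j}*Q_j$. By Theorem \ref{thm-kde}(i) at $t=1$, the $j$th factor has conditional mean at most $\sum_{r\le N_j}b_{j,r}\le s^{-N_j}B_j(s)$, where the $b_{j,r}$ are the coefficients of $B_j$. Since $\sum_jN_j=n$, the theorem follows. \epf

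\medskip
For Remark \ref{rem-gauss}, let $X$ lie in a compact set $S$. For the normal kernel, $|\log K_h*Q(u)|\le C(1+|u|^2)$ uniformly over distributions $Q$ on $S$. Hence $\cn_h(K_h*Q)(x)$ is bounded away from zero and infinity on $S$, and it is weakly continuous in $Q$. Formula (\ref{fixed}) thus defines a continuous map from the compact convex set of $M$-tuples of distributions on $S$ into itself. The Schauder--Tychonoff theorem gives a fixed point. Each resulting kernel $a$ is bounded on $S\times S$, so $D_j<\infty$. It is also bounded below there by some $c>0$, so $\lambda_1\le1-c$.

\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}
\section*{Appendix C: Proof of Theorems \ref{thm-offset}--\ref{thm-oracle}}

\subsection*{Proof of Theorem \ref{thm-offset}}

Delete any component with $n_j=0$. Write $\eta=1-2\epsilon$, $\theta=1-3\epsilon$ and $p_i=\balpha_i^\tau\bbf_0$. For complex-valued square integrable functions $z=(z_1,\ldots,z_M)$, let $q_{z,i}=\sum_j\alpha_{i,j}|z_j|^2$ and
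\[
I_1(z)=\sum_i\log\frac{q_{z,i}(X_i)}{p_i(X_i)},\quad
I_2(z)=\sum_jn_j(1-\|z_j\|^2),\quad
I_3(z)=\sum_i\|q_{z,i}^{1/2}-p_i^{1/2}\|^2.
\]

In {\it Step 1}, we treat a fixed $z$. Since $1/2\le\eta<1$, the arithmetic-geometric mean inequality gives $q^\eta p^{1-\eta}\le(2\eta-1)q+2(1-\eta)(qp)^{1/2}$. For a pdf $p$, it follows that
\[
\int q^\eta p^{1-\eta}\le1-\eta\Big(1-\int q\Big)-2\epsilon\|q^{1/2}-p^{1/2}\|^2.
\]
By independence and $1+y\le e^y$, the variable $W(z)=\eta I_1(z)+\eta I_2(z)+2\epsilon I_3(z)$ satisfies $Ee^{W(z)}\le1$.

In {\it Step 2}, we make this uniform by a complex Gaussian perturbation. Let $T_j$ be the operator of Lemma \ref{lem-perm} for $h_j$. Let $\{u_{j,k}\}_k$ be a real orthonormal basis of eigenfunctions of $T_j^*T_j$, with eigenvalues $\mu_{j,k}$. For each $j$, the functions $T_ju_{j,k}$ are orthogonal with squared norms $\mu_{j,k}$. Fix $m$ and consider
\[
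z_j=\sum_{k\le m}\zeta_{j,k}T_ju_{j,k},\qquad\sigma_j^2=\frac1{\theta n_j},\qquad D'=\sum_j\sum_{k\le m}\mu_{j,k}.
\]
Lemma \ref{lem-perm} gives $D'\le\Gamma$. We use two laws under which the $\zeta_{j,k}$ are independent circular complex normal variables. Under $\Pi$, they have mean zero and variance $\sigma_j^2/(1-\mu_{j,k})$. Under $\rho$, which depends on $\bbf$, they have mean $\psi_{j,k}=\langle f_j^{1/2},u_{j,k}\rangle$ and variance $\sigma_j^2$. Put $y=E_\rho z$.

By Step 1, $U_m=E_\Pi e^{W(z)}$ has mean at most one, and it does not depend on $\bbf$. The Gibbs variational inequality gives
\begin{equation}
\log U_m\ge E_\rho W(z)-\KL(\rho,\Pi).\label{gibbs}
\end{equation}
Using Lemma \ref{lem-perm} and $\sum_k\psi_{j,k}^2\le1$, we find
\[
\KL(\rho,\Pi)=\sum_j\sum_{k\le m}\Big\{\log\frac1{1-\mu_{j,k}}-\mu_{j,k}+\frac{(1-\mu_{j,k})\psi_{j,k}^2}{\sigma_j^2}\Big\}\le\Gamma-D'+\theta I_2(y).
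\]

We now bound the three parts of $E_\rho W$. At each point $x$, the Cauchy--Schwarz inequality gives $q_{z,i}\,q_{y,i}\ge|\sum_j\alpha_{i,j}y_jz_j|^2$. The last sum is circularly symmetric about its mean $q_{y,i}$. By subharmonicity of $\log|\cdot|$, the mean of its log-modulus is at least $\log q_{y,i}$. Hence
\[
E_\rho I_1(z)\ge I_1(y).
\]
Next, $E_\rho\sum_jn_j\|z_j-y_j\|^2=D'/\theta$, and $|q_{z,i}^{1/2}-q_{y,i}^{1/2}|^2\le q_{z-y,i}$. Therefore
\[
E_\rho I_2(z)=I_2(y)-D'/\theta,\qquad E_\rho I_3(z)\ge I_3(y)/2-D'/\theta.
\]
Substituting in (\ref{gibbs}), and using $\eta+2\epsilon=1$ and $\eta-\theta=\epsilon$, we obtain
\begin{equation}
\eta I_1(y)+\epsilon\{I_2(y)+I_3(y)\}\le\log U_m+\Gamma+D'(1/\theta-1)\le\log U_m+\Gamma/\theta.\label{uniform}
\end{equation}
As $m\to\infty$, $y_j$ converges to $T_jf_j^{1/2}$ pointwise and in $L_2$. Thus (\ref{uniform}) holds simultaneously for all $\bbf$, with $y_j=T_jf_j^{1/2}$ and with $U_m$ replaced by $U=\liminf_mU_m$. By Fatou's lemma, $EU\le1$.

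In {\it Step 3}, we return to $\bbf$. By (\ref{jensen}), $I_1(y)\ge R_n(\bbf)$. Let $\psi_j=f_j^{1/2}$ and $\bar\psi_j=K_{h_j}*\psi_j$, so that $y_j=\omega^{1/2}\bar\psi_j$. Plancherel's identity and $(1-\omega^{1/2})^2\le1-\omega$ give
\[
\|\psi_j-\bar\psi_j\|^2\le(C_K-2)(1-\|\bar\psi_j\|^2),\qquad\|\bar\psi_j-y_j\|^2\le\|\bar\psi_j\|^2-\|y_j\|^2.
\]
By the triangle and Cauchy--Schwarz inequalities, $\|\psi_j-y_j\|^2\le(C_K-1)(1-\|y_j\|^2)$. In the same way,
\[
nH_n^2(\bbf,\bbf_0)\le\big[I_3(y)^{1/2}+\{(C_K-1)I_2(y)\}^{1/2}\big]^2\le C_K\{I_2(y)+I_3(y)\}.
\]
The supremum in the theorem is therefore at most $Ue^{\Gamma/\theta}$. \epf

\subsection*{Proof of Theorem \ref{thm-oracle}}

Choose $\epsilon$ so small that $\delta=\eta\kappa-1/\theta>0$. Write $R_n^{\bh}$ for $R_n$ computed with $\bh$, and $\widehat\bbf=\widehat\bbf_{\widehat\bh}$. Summing Theorem \ref{thm-offset} over $\mathcal H$ gives
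\[
E\exp\Big[\eta\{R_n^{\widehat\bh}(\widehat\bbf)-\kappa\Gamma(\widehat\bh)\}+\frac{\epsilon n}{C_K}H_n^2(\widehat\bbf,\bbf_0)\Big]\le\sum_{\bh\in\mathcal H}e^{-\delta\Gamma(\bh)}.
\]
For a single bandwidth vector, the sum is at most one. For an integer grid, it is at most $\delta^{-M}$, and $M\le\Gamma(\bh)$. In both cases its logarithm is at most $\Gamma(\bh)\log^+(1/\delta)$ for every $\bh\in\mathcal H$.

Fix $\bh\in\mathcal H$ and let $\boldsymbol g$ have components $g_j=K_{h_j}*f_{0,j}$. By the definition of $\widehat\bh$,
\[
R_n^{\widehat\bh}(\widehat\bbf)-\kappa\Gamma(\widehat\bh)\ge R_n^{\bh}(\boldsymbol g)-1-\kappa\Gamma(\bh).
\]
Jensen's inequality therefore yields
\[
\frac{\epsilon n}{C_K}EH_n^2(\widehat\bbf,\bbf_0)\le\eta\{-ER_n^{\bh}(\boldsymbol g)+1+\kappa\Gamma(\bh)\}+\Gamma(\bh)\log^+(1/\delta).
\]
Finally, the log-sum inequality gives
\[
-ER_n^{\bh}(\boldsymbol g)\le\sum_jn_j\int f_{0,j}\log\frac{f_{0,j}}{\omega\,\cn_{h_j}g_j}=\sum_jn_j\Big\{J_{h_j}(f_{0,j})+\int f_{0,j}\log\frac1\omega\Big\}.
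\]
Minimizing over $\bh$ proves the theorem. \epf

\subsection*{Proof of Corollary \ref{cor-rate}}

We need the following bound on the bias.

\begin{lemma}\label{lem-bias}
Let $K$ be supported on $[-L,L]^d$. If a pdf $f$ satisfies $\|f^{1/2}(\cdot+u)-f^{1/2}\|\le A|u|^\beta$ for all $u$ and some $\beta\in(0,1]$, then $J_h(f)\le CA^2h^{2\beta}$, where $C$ depends only on $K$ and $\beta$.
\end{lemma}

\pf Put $\Psi(y,c)=y\log(y/c)-y+c\ge0$. Then
\[
J_h(f)=\iint K_h(u-x)\Psi\{f(x),K_h*f(u)\}\,dx\,du.
\]
For fixed $u$, the value $c=K_h*f(u)$ minimizes $\int K_h(u-x)\Psi\{f(x),c\}dx$. Replace it by the average of $f$ over $u+[-Lh,Lh]^d$, and bound $K_h$ on this cube by $\|K\|_\infty h^{-d}$. The cubes centered at $u+2Lh\mathbb Z^d$ tile $\RR^d$. Hence
\[
J_h(f)\le\|K\|_\infty(2L)^d\sup\KL(f,f^{(0)}),
\]
where $f^{(0)}$ is the cellwise average of $f$ on a grid of side $2Lh$, and the supremum is over translates of the grid.

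Let $f^{(k)}$ be the cellwise average on the $k$th dyadic refinement, of side $\delta_k=2^{1-k}Lh$. Since $f^{(k)}\to f$ almost everywhere, the chain rule and Fatou's lemma give $\KL(f,f^{(0)})\le\sum_{k\ge0}\KL(f^{(k+1)},f^{(k)})$. As $f^{(k+1)}\le2^df^{(k)}$, we have
\[
\KL(f^{(k+1)},f^{(k)})\le\int\frac{(f^{(k+1)}-f^{(k)})^2}{f^{(k)}}\le(1+2^{d/2})^2\Big\|\sqrt{f^{(k+1)}}-\sqrt{f^{(k)}}\Big\|^2.
\]
The reverse triangle inequality in $L_2$ on each cell $I$ gives
\[
\Big\|\sqrt f-\sqrt{f^{(k)}}\Big\|^2\le\sum_I\frac1{|I|}\int_I\int_I\Big\{\sqrt{f(x)}-\sqrt{f(y)}\Big\}^2dx\,dy\le2^dA^2(\sqrt d\,\delta_k)^{2\beta}.
\]
Summing the geometric series in $k$ proves the lemma. \epf

\medskip
With $k_j=c_KVh_j^{-d}$, Theorem \ref{thm-oracle} and Lemma \ref{lem-bias} bound the risk by a constant multiple of $n^{-1}\sum_j(n_jk_j^{-2\beta_j/d}+k_j)$. Taking $k_j=\max\{1,\lceil n_j^{d/(2\beta_j+d)}\rceil\}\le n$ proves the corollary. \epf

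\section*{References}
{\small
\begin{description}
\item Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. {\it IEEE Trans. Inform. Theory} {\bf 66}. arXiv:1904.02291.
\item Anari, N., Gurvits, L., Oveis Gharan, S. and Saberi, A. (2017). Simply exponential approximation of the permanent of positive semidefinite matrices. {\it Proc. 58th IEEE FOCS}.
\item Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. {\it IEEE Trans. Inform. Theory} {\bf 37}, 1034--1054.
\item Birg\'e, L., Magalh\~aes, N. and Massart, P. (2015). A new V-fold type procedure based on robust tests. arXiv:1506.04692.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.
\item Du Roy de Chaumaray, M., Levine, M. and Marbac, M. (2025). Rates of convergence of maximum smoothed log-likelihood estimators for semi-parametric multivariate mixtures. arXiv:2511.04226.
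\item Eggermont, P. P. B. and LaRiccia, V. N. (1995). Maximum smoothed likelihood density estimation for inverse problems. {\it Ann. Statist.} {\bf 23}, 199--220.
\item Goldfeld, Z., Greenewald, K., Niles-Weed, J. and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. {\it IEEE Trans. Inform. Theory} {\bf 66}. arXiv:1905.13576.
\item Gr\"unwald, P. D. and Mehta, N. A. (2019). A tight excess risk bound via a unified PAC-Bayesian--Rademacher--Shtarkov--MDL complexity. {\it Proc. 30th ALT}.
\item Guo, F. R. and Richardson, T. S. (2021). Chernoff-type concentration of empirical probabilities in relative entropy. {\it IEEE Trans. Inform. Theory} {\bf 67}. arXiv:2003.08614.
\item Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\item Levine, M., Hunter, D. R. and Chauveau, D. (2011). Maximum smoothed likelihood for multivariate mixtures. {\it Biometrika} {\bf 98}, 403--416.
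\item Ma, Y., Hart, J. D. and Carroll, R. J. (2011). Density estimation in several populations with uncertain population membership. {\it J. Amer. Statist. Assoc.} {\bf 106}, 1180--1192.
\item McCullagh, P. and M{\o}ller, J. (2006). The permanental process. {\it Adv. Appl. Probab.} {\bf 38}, 873--888.
\item Rissanen, J. (1996). Fisher information and stochastic complexity. {\it IEEE Trans. Inform. Theory} {\bf 42}, 40--47.
\item Shtarkov, Y. M. (1987). Universal sequential coding of single messages. {\it Probl. Inform. Transm.} {\bf 23}, 175--186.
\item Sreekumar, S., Goldfeld, Z. and Kato, K. (2024). Limit distribution theory for $f$-divergences. {\it IEEE Trans. Inform. Theory} {\bf 70}.
\item Sreekumar, S. and Kato, K. (2025). Deviation inequalities for R\'enyi divergence estimators via variational expression. arXiv:2508.09382.
\item Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. {\it Proc. Natl. Acad. Sci. USA} {\bf 117}, 16880--16890.
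\item Yu, T., Li, P. and Qin, J. (2014). Maximum smoothed likelihood component density estimation in mixture models with known mixing proportions. arXiv:1407.3152.
\item Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. {\it Ann. Statist.} {\bf 34}, 2180--2210.
\end{description}}

\end{document}
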